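\documentclass[a4paper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate,natbib}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Sig}{\mathbf{\Sigma}}
\newcommand{\Om}{\mathbf{\Omega}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\bC}{\mathbf{C}}
\newcommand{\hC}{\widehat{\mathbf{C}}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\bR}{\mathbf{R}}
\newcommand{\bO}{\mathbf{O}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bs}{\mathbf{s}}
\newcommand{\ones}{\mathbf{1}}
\newcommand{\bbe}{\boldsymbol{\beta}}
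\newcommand{\bxi}{\boldsymbol{\xi}}
\newcommand{\bze}{\boldsymbol{\zeta}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cN}{\mathcal{N}}

\title{Many are better than two: The variance--turnover frontier of large minimum variance portfolios}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Estimators of the global minimum variance portfolio are compared on rolling windows by their out-of-sample variance and their turnover. We determine the best possible trade-off between the two when returns are Gaussian and the ratio of the number of assets to the window length tends to $c\in(0,\infty)$. The lower bound applies to every measurable rule that treats the observations in the window symmetrically, even if it knows the covariance matrix up to a rotation preserving the budget constraint. It covers quadratic turnover at every rebalancing frequency, and the usual $\ell_1$ turnover when the holding period is long but short relative to the window. For holding periods short relative to the window, sharpness is proved for all but countably many $c$. The frontier is traced by affine mixtures of ridge portfolios and the equally weighted portfolio, and a bona fide mixture reaches it to any prescribed accuracy. In the isotropic model we find the optimal mixing density in closed form. As soon as turnover is penalized there, double shrinkage is strictly better than ridge regularization, while no fixed number of shrinkage terms is optimal.
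\end{abstract}

\section{Introduction}

Among the portfolios of \citet{M52}, the global minimum variance (GMV) portfolio solves
\[
\underset{\bw}{\text{minimize}}\;\bw^\top\Sig\bw\quad\text{subject to}\quad\bw^\top\ones=1,
\qquad\text{so that}\qquad
\bw_{GMV}=\frac{\Sig^{-1}\ones}{\ones^\top\Sig^{-1}\ones}.
\]
When the number of assets $p$ is comparable to the sample size $n$, the sample covariance matrix $\bS_n$ is a poor substitute for $\Sig$. The standard remedies shrink either the matrix \citep{LW04,LW20} or the weights \citep{FM10,BPS18}. \citet{BPT24} do both. With the equally weighted target $\bb=\ones/p$, their double shrinkage portfolio is
\begin{equation}\label{double}
\psi\bw_\eta+(1-\psi)\bb,\qquad
\bw_\eta=\frac{(\bS_n+\eta\bI)^{-1}\ones}{\ones^\top(\bS_n+\eta\bI)^{-1}\ones}.
\end{equation}

Their motive for shrinking twice is stability. The weights are recomputed on a moving window, and every change must be traded. Small turnover is also one of their main empirical findings. Their theory, however, concerns only the out-of-sample variance within the family \eqref{double}. This leaves open the question behind the construction: \emph{how small can the variance of any estimator be at a given turnover, and which estimator achieves it?}

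We answer this question in the Gaussian model. The frontier is traced by the portfolios
\begin{equation}\label{mix}
\bw_a=a_0\bb+\sum_{i=1}^K a_i\bw_{\eta_i},\qquad a_i\in\mathbb R,\quad\sum_{i=0}^Ka_i=1,
\end{equation}
which we call \emph{mixtures}. Double shrinkage is the case $K=1$. Without prior information on the orientation of $\Sig$, the frontier cannot be crossed by nonlinear shrinkage, thresholding, short-sale constraints, rounding of positions, or any other symmetric function of the window.

Transaction costs are usually handled by penalizing the distance to the current holdings (see, e.g., \citealp{GP13,HV19,LW25}), and \citet{BPT23} shrink towards those holdings in high dimensions. These papers do not give lower bounds on the trading caused by estimation. Combinations of ridge portfolios were proposed by \citet{KMPT23} as a flexible form of shrinkage. For the closely related regression problem, and without a stability constraint, \citet{D16} proves that ridge regression is minimax under an isotropic design, while \citet{LMS26} and \citet{SKD26} study optimality within the class of spectral filters. The closest work on the trade-off itself is \citet{CLB26}. They introduce stability-constrained minimax risks, with stability required for all data sets, and evaluate them for mean estimation and nonparametric regression, mostly up to constant or logarithmic factors. Here stability is measured on average, the covariance matrix is unknown and general, and the constants are exact.

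Our proof has three ingredients. First, quadratic turnover is diagonal in the Hoeffding decomposition \citep{ES81}, and we compute this decomposition for $\bw_\eta$. The recursion behind it is a finite-sample form of the Fock space model of free Poisson variables \citep{GSS92}. Second, an entropy argument shows that every rule is asymptotically a limit of mixtures plus noise that reduces neither variance nor turnover. Third, Gaussian smoothing and a conditional central limit theorem transfer the bound to $\ell_1$ turnover.

Section \ref{sec:front} states the frontier and Section \ref{sec:BF} constructs a bona fide rule that reaches it. Section \ref{sec:comp} solves the isotropic model and compares the optimum with single and double shrinkage. Section \ref{sec:sum} is a summary, and all proofs are in the appendix (Section \ref{sec:app}).

\section{Out-of-sample variance, turnover and their frontier}\label{sec:front}

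Let $\by_1,\by_2,\dots$ be independent $N_p(\mathbf 0,\Sig)$ returns, where the eigenvalues of $\Sig$ lie in $[1/M,M]$ for a fixed $M$. The portfolio is rebalanced every $m$ periods, $1\le m\le n$, so two consecutive windows are $\bY=(\by_1,\dots,\by_n)$ and $\bY'=(\by_{m+1},\dots,\by_{m+n})$. We put $\bS_n=\bY\bY^\top/n$ and assume throughout that
\[
p/n\to c\in(0,\infty),\qquad m/n\to\theta\in[0,1].
\]
A \emph{rule} is a measurable function $\bw(\bY)$, symmetric in the $n$ observations, with $\ones^\top\bw=1$. Writing $|\cdot|$ for the Euclidean norm and $|\cdot|_1$ for the $\ell_1$ norm, we define its normalized out-of-sample variance, quadratic turnover and squared $\ell_1$ turnover by
\begin{gather*}
V_n(\bw)=p\,\E\,\bw(\bY)^\top\Sig\bw(\bY),\\
T_n(\bw)=\frac{pn}{2m}\,\E|\bw(\bY')-\bw(\bY)|^2,\qquad
T_n^{(1)}(\bw)=\frac{\pi n}{4m}\big(\E|\bw(\bY')-\bw(\bY)|_1\big)^2 .
\end{gather*}

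Let $\be=\ones/\sqrt p$ and $\bP=\bI-\be\be^\top$, so that $\be^\perp$ is the space of zero-investment positions. We regard $\bC=\bP\Sig\bP$ as an operator on $\be^\perp$ and set
\[
\bbe=\sqrt p\,(\bb-\bw_{GMV}),\qquad \sigma_n^2=p\,\bw_{GMV}^\top\Sig\bw_{GMV}.
\]
We assume that $\sigma_n^2\to\sigma^2$ and that, for all continuous $\phi$,
\[
p^{-1}\tr\phi(\bC)\to\int\phi\,dH,\qquad \bbe^\top\phi(\bC)\bbe\to\int\phi\,dG .
\]
Such limits always exist along subsequences. No relation between $G$ and $H$ is imposed. In particular, $\bbe$ may load on isolated eigenvalues.

For $\eta>0$ let $k=k(\eta)$ be the unique positive solution of
\begin{equation}\label{k}
\eta=kv,\qquad v=1-c\int\frac{t}{t+k}\,dH(t).
\end{equation}
For two penalties $\eta,\eta'$ with solutions $k,k'$, define
\begin{gather}
\Delta_j=c\int\frac{t^j\,dH(t)}{(t+k)(t+k')}\quad(j=1,2),\qquad
B=\sigma^2+\int\frac{kk'\,t\,dG(t)}{(t+k)(t+k')},\nonumber\\
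\Gamma(\eta,\eta')=\frac{B}{1-\Delta_2},\qquad
\Theta(\eta,\eta')=\frac{B\,\Delta_1}{(1-\Delta_2)(1-(1-\theta)\Delta_2)}.\label{kernels}
\end{gather}
Note that $\Delta_2\le1-v<1$. The target is the limiting case $\bb=\bw_{\eta_0}$ with $\eta_0=k=\infty$ and $v=1$.

At a single $\Sig$ the constant rule $\bw_{GMV}$ cannot be beaten, so a lower bound has to express that $\Sig$ is unknown. Let $\mathcal O$ be the group of orthogonal matrices with $\bO\ones=\ones$. The \emph{orbit} of $\Sig$ consists of the matrices $\bO\Sig\bO^\top$, $\bO\in\mathcal O$. They share their eigenvalues, the variances of $\bb$ and of the GMV portfolio, and the limits $H$ and $G$. We write $\bar V_n,\bar T_n,\bar T^{(1)}_n$ when $\E$ also averages over a Haar distributed $\bO$. Rules may depend on the orbit, but not on $\bO$.

\begin{thm}\label{th1}
Let $\bw_a$ be a mixture with fixed coefficients and penalties.
\begin{enumerate}[(i)]
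\item We have
\[
V_n(\bw_a)\to V(a)=\sum_{i,l=0}^Ka_ia_l\Gamma(\eta_i,\eta_l),\qquad
T_n(\bw_a)\to T(a)=\sum_{i,l=0}^Ka_ia_l\Theta(\eta_i,\eta_l).
\]
\item If $m\to\infty$ and $\theta=0$, then $\limsup T_n^{(1)}(\bw_a)\le T(a)$, uniformly over the orbit, and $\bar T_n^{(1)}(\bw_a)\to T(a)$.
\end{enumerate}
\end{thm}

In particular, the turnover of \eqref{double} is $\psi^2\Theta(\eta,\eta)$. The kernel $\Gamma$ is the familiar ridge risk, and $\Theta$ is closely related to the covariances of ridge estimators on overlapping subsamples in \citet{PDK23}. We use them to define
\[
\cV_c(\tau)=\inf\{V(a):\ \bw_a\text{ is a mixture with }T(a)\le\tau\}.
\]
This function is finite, convex and nonincreasing in $\tau\ge0$. Our main result is that it is the frontier of all rules.

\begin{thm}\label{th2}
Let $\tau>0$, and let $\bw_n$ be any sequence of rules such that either
\begin{enumerate}[(a)]
\item $\limsup\bar T_n(\bw_n)\le\tau$, or
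\item $m\to\infty$, $\theta=0$ and $\limsup\bar T^{(1)}_n(\bw_n)\le\tau$.
\end{enumerate}
Then
\[
\liminf_{n\to\infty}\bar V_n(\bw_n)\ \ge\
\begin{cases}\cV_c(\tau),&\theta>0,\\ \sup_{c'<c}\cV_{c'}(\tau),&\theta=0.\end{cases}
\]
For given $(H,G,\sigma^2)$, the supremum equals $\cV_c(\tau)$ for all $\tau>0$, unless $c$ belongs to an at most countable set.
\end{thm}

We call $c$ \emph{regular} if $\theta>0$ or this equality holds. For regular $c$, Theorem \ref{th1} shows that the bound is sharp, both on average and in the worst case over the orbit. For every $c$, no rule beats the mixtures once they are given a window longer by an arbitrarily small percentage.

If a rule satisfies $\bw(\bO\bY)=\bO\bw(\bY)$ for $\bO\in\mathcal O$, then $\bar V_n=V_n$ and $\bar T_n=T_n$, so case (a) holds at each individual $\Sig$. This includes the sample GMV portfolio, nonlinear shrinkage, and \eqref{double} with estimated intensities. Case (b) says that concentrating trades in few assets or on few dates, which an $\ell_1$ cost might be expected to reward, gains nothing.

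\section{Bona fide estimation}\label{sec:BF}

The frontier can be reached without estimating $H$ or $G$. Fix distinct positive numbers $\eta_1,\eta_2,\dots$ with an accumulation point in $(0,\infty]$. Let $\underline\bS=\bY^\top\bP\bY/n$, $\bB_i=\eta_i(\underline\bS+\eta_i\bI)^{-1}$ and $\bB_0=\bI$. With $1/\eta_0=0$, put
\begin{gather*}
\hat v_i=\frac1n\tr\bB_i,\qquad \hat v_{il}=\frac1n\tr(\bB_i\bB_l),\qquad
\hat d_{il}=\frac{\tr(\underline\bS\bB_i\bB_l)}{n\,\eta_i\eta_l},\\
\widehat\Gamma_{il}=\frac{p\,\bw_{\eta_i}^\top\bS_n\bw_{\eta_l}}{\hat v_i\hat v_l},\qquad
\widehat\Theta_{il}=\frac{\widehat\Gamma_{il}\,\hat d_{il}}{1-\frac mn+\frac mn\,\hat v_{il}/(\hat v_i\hat v_l)}.
\end{gather*}

\begin{thm}\label{th3}
For all $i,l\ge0$, $\widehat\Gamma_{il}\to\Gamma(\eta_i,\eta_l)$ and $\widehat\Theta_{il}\to\Theta(\eta_i,\eta_l)$ in probability.
\end{thm}

The first estimator is a bilinear form of generalized cross-validation (cf.\ \citealp{PWRT21}). The second predicts turnover from a single window.

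Let $\kappa\ge0$ be the price attached to turnover, and let $\Phi_c(\kappa)=\inf_a\{V(a)+\kappa T(a)\}$. Using the indices $0,\dots,K$, and writing $(\cdot)_+$ for the positive semidefinite part, define
\[
\widehat\Psi=(\widehat\Gamma+\kappa\widehat\Theta)_++K^{-1}\bI,\qquad
\hat a=\frac{\widehat\Psi^{-1}\ones}{\ones^\top\widehat\Psi^{-1}\ones},\qquad
\widehat\bw_K=\sum_{i=0}^K\hat a_i\bw_{\eta_i}.
\]
Thus $\widehat\bw_K$ is a minimum variance portfolio of $K+1$ portfolios. Its coefficients are re-estimated in every window, and the resulting trades are counted in the next theorem.

\begin{thm}\label{th4}
\begin{enumerate}[(i)]
\item The limits $V_K=\lim_nV_n(\widehat\bw_K)$ and $T_K=\lim_nT_n(\widehat\bw_K)$ exist, and as $K\to\infty$,
\[
V_K+\kappa T_K\to\Phi_c(\kappa),\qquad V_K-\cV_c(T_K)\to0 .
\]
If $m\to\infty$ and $\theta=0$, then also $\limsup_nT_n^{(1)}(\widehat\bw_K)\le T_K$, uniformly over the orbit.
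\item If $c$ is regular, then
\[
\lim_{n\to\infty}\ \inf_{\text{rules }\bw}\ \sup_{\text{orbit}}\ \{V_n(\bw)+\kappa T_n(\bw)\}=\Phi_c(\kappa).
\]
If in addition $m\to\infty$ and $\theta=0$, the same holds with $T^{(1)}_n$ in place of $T_n$.
\end{enumerate}
\end{thm}

\section{Comparison to single and double shrinkage}\label{sec:comp}

Let $\theta=0$, $H=\delta_1$ and $G=r\sigma^2\delta_1$ with $r>0$. This is the case when all zero-investment positions of unit length have variance one. The number $r$ is the limiting relative loss of the target. We parametrize the penalty by $q=1/(1+k)$, that is,
\[
\eta(q)=\frac{(1-q)(1-cq)}{q},\qquad 0\le q<\min(1,1/c).
\]
The polynomial $Q(q)=r(1-q)(1-cq)-cq$ has roots $0<q_-<\min(1,1/c)$ and $q_+>\max(1,1/c)$. For $\kappa=0$ the single ridge portfolio with $\eta(q_-)=c/r$ is optimal, in line with \citet{D16}, and a second shrinkage is useless. A price on turnover changes this.

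\begin{thm}\label{th5}
Let $\kappa>0$ and $\alpha=(1/c-q_-)/(q_+-q_-)\in(0,1)$. Let $\varrho$ be the probability measure on $(0,q_-)$ with
\begin{equation}\label{density}
\varrho(dq)\ \propto\ q^{1/\kappa-1}(q_--q)^{-\alpha}(q_+-q)^{\alpha-1}\,dq .
\end{equation}
\begin{enumerate}[(i)]
\item Every $c$ is regular, and $\Phi_c(\kappa)=\sigma^2\big(1+r\int(1-q)\,\varrho(dq)\big)$. This value is approached by discretizing $\int\bw_{\eta(q)}\,\varrho(dq)$.
\item Some portfolio \eqref{double} with $\psi\in(0,1)$ has a strictly smaller value of $V+\kappa T$ than the best ridge portfolio.
\item For each fixed $K$, the infimum of $V+\kappa T$ over all coefficients and penalties in \eqref{mix} is strictly larger than $\Phi_c(\kappa)$.
\end{enumerate}
\end{thm}

The optimal investor therefore averages, with positive weights, over all penalties larger than the one that minimizes variance.

\section{Summary}\label{sec:sum}

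We have found the asymptotic variance--turnover frontier of rolling-window estimators of the GMV portfolio and a data-driven rule that reaches it. Ridge regularization and shrinkage of the weights, the two operations combined by \citet{BPT24}, suffice for optimality, provided that many penalties are used together.

The results assume centered Gaussian returns with a bounded spectrum, and they ignore the drift of the weights between rebalancing dates. Rules that weight observations by their age or depend on past holdings lie outside the class considered. We have not determined the $\ell_1$ frontier for bounded $m$ or for $\theta>0$, and we do not know whether irregular values of $c$ exist.

\section{Appendix}\label{sec:app}

We write $\langle f,g\rangle=\E f^\top g$ and $\|f\|^2=\langle f,f\rangle$, and $f\simeq g$ means $\|f-g\|\to0$. For matrices, $|\cdot|$ is the spectral norm and $|\cdot|_F$ the Frobenius norm. If $\Sig$ is drawn from its orbit, all decompositions are taken conditionally on $\Sig$. Put
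\[
\hC=\bP\bS_n\bP,\qquad \bs=\bP\bS_n\be,\qquad \bu_*=\sqrt p\,\bw_{GMV}=\be-\bbe,\qquad \bze=\bP\bS_n\bu_* .
\]
Functions of $\bC$ and $\hC$ act on $\be^\perp$ and are extended by zero on $\be$. Then
\[
\bP\Sig\bu_*=\mathbf 0,\qquad \bs=\hC\bbe+\bze,\qquad \bu_\eta:=\sqrt p\,\bw_\eta=\be-(\hC+\eta)^{-1}\bs .
\]
A \emph{word} is a sequence $Q_1(\hC,\bC)\bbe+Q_2(\hC,\bC)\bze$ with fixed noncommutative polynomials $Q_1,Q_2$.

We use the following standard facts.
\begin{enumerate}[(F1)]
\item On polynomials of bounded degree in Gaussian variables, all $L^q$ norms with $q<\infty$ are equivalent, with dimension-free constants \citep{J97}. For locally Lipschitz $\phi$, the Poincar\'e inequality gives $\operatorname{Var}\phi(\bY)\le M\,\E|\nabla\phi|_F^2$ \citep{BLM13}.
\item The norm $|\bS_n|$ has bounded moments of all orders. For a fixed $\Lambda>M(1+\sqrt c)^2$, we have $|\bS_n|<\Lambda$ with probability tending to one. If $c>1$, the nonzero eigenvalues of $\hC$ are bounded away from zero with probability tending to one. The spectral distribution of $\hC$ converges to a law $F$, with $F\{0\}=(1-1/c)_+$. The Stieltjes transform $\underline m$ of $(1-c)\delta_0+cF$ satisfies $\underline m(-\eta)=1/k(\eta)$ \citep{BS10}.
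\item For bounded deterministic $\bx,\bx'\in\be^\perp$ and $\operatorname{Im}z>0$, we have $\bx^\top[(\hC-z)^{-1}+z^{-1}(1+\underline m(z)\bC)^{-1}]\bx'\to0$ almost surely \citep{RM11}. The function $\underline m$ extends continuously from the upper half-plane to $\mathbb R\setminus\{0\}$, where $F$ has density $\operatorname{Im}\underline m/(c\pi)$ \citep{SC95}.
\end{enumerate}

For a symmetric function $f$ of the window, let $f^{(j)}$ be the sum of its Hoeffding components of order $j$. The two windows share $\binom{n-m}{j}$ index sets of size $j$. Hence
\begin{equation}\label{hoef}
\frac{n}{2m}\|f(\bY')-f(\bY)\|^2=\sum_jt_{n,j}\|f^{(j)}\|^2,\qquad
t_{n,j}=\frac nm\Big(1-\tbinom{n-m}{j}\big/\tbinom nj\Big)\le j .
\end{equation}
Here $t_{n,j}\to t_j=(1-(1-\theta)^j)/\theta$, read as $t_j=j$ for $\theta=0$. If $\E_1$ integrates over $\by_1$ only, then
\[
\cE(f):=\sum_jj\|f^{(j)}\|^2=n\|f-\E_1f\|^2\le M\,\E|\nabla f|_F^2 .
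\]
We call a bounded sequence $f_n$ \emph{tame} if, for each $\epsilon>0$, there are symmetric polynomials $g_n$ of bounded degree with $\limsup\{\|f_n-g_n\|^2+\cE(f_n-g_n)\}\le\epsilon$. Their coefficients may depend on $\Sig$.

\subsection*{The Hoeffding decomposition of ridge portfolios}

Let $\bxi_i=\by_i\by_i^\top-\Sig$. Given bounded matrices $\bA_1,\dots,\bA_j$ and a bounded \emph{end vector} $\bx$, none depending on the data, the corresponding \emph{chain} of order $j\ge0$ is
\[
W=n^{-j}\sum_{i_1,\dots,i_j\text{ distinct}}\bA_1\bxi_{i_1}\bA_2\bxi_{i_2}\cdots\bA_j\bxi_{i_j}\bx .
\]
It has pure Hoeffding order $j$. Let $W^+$ be the chain with matrices $\bI,\bA_1,\dots,\bA_j$ and the same end vector. Every chain of positive order has the form $\bA U^+$. Put $\varphi(\bA)=n^{-1}\tr(\Sig\bA)$.

\begin{lem}\label{chain}
Chains of a fixed order have bounded norm. We have $\bS_n\bx=\Sig\bx+\bx^+$, and for $W=\bA U^+$,
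\begin{equation}\label{rec}
\bS_nW\simeq\Sig W+W^++\varphi(\bA)(\Sig U+U^+).
\end{equation}
For chains $U,U'$ of the same order,
\begin{equation}\label{inner}
\langle U^+,\bA U'^+\rangle=\varphi(\bA)\langle U,\Sig U'\rangle+o(1).
\end{equation}
\end{lem}

\begin{proof}[Proof of Lemma \ref{chain}]
Gaussian fourth moments give
\begin{equation}\label{wick}
\E\,\bxi_1\bx\bx'^\top\bxi_1=(\bx^\top\Sig\bx')\Sig+\Sig\bx'\bx^\top\Sig .
\end{equation}
For $\bx'=\bx$ this is at most $2M^2|\bx|^2\bI$. Each summand of a chain of order $j$ therefore has second moment $O(p^j)$. Summands with different index sets are orthogonal, so $\|W\|^2=O(n^{-2j}n^jp^j)=O(1)$.

Let $W^{[i]}$ be $W$ without the summands containing the index $i$. Then, exactly,
\begin{equation}\label{loo}
\frac1n\sum_i\by_i\by_i^\top W^{[i]}=W^++(1-j/n)\Sig W .
\end{equation}
We claim that $\by_i^\top(W-W^{[i]})=\varphi(\bA)\by_i^\top U^{[i]}+\epsilon_i$ with $\E\epsilon_i^2=O(1/n)$. The summands with $i_1=i$ contribute
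\[
n^{-1}(\by_i^\top\bA\by_i)\,\by_i^\top U^{[i]}-n^{-1}\by_i^\top\bA\Sig U^{[i]},
\]
which has the claimed form. Every other summand is $n^{-j}\by_i^\top\bA\bxi_{i_1}\mathbf z$, where $\mathbf z$ contains $j-1$ factors $\bxi$ and $(\by_i,\mathbf z)$ is independent of $\by_{i_1}$. By \eqref{wick} and (F1), its second moment is $O(n^{-2j}\E|\by_i|^2|\mathbf z|^2)=O(n^{-2j}p^j)$. There are $O(n^{j-1})$ such summands, and those with different index sets are orthogonal given $\by_i$. This proves the claim.

Since $|n^{-1}\sum\by_i\epsilon_i|^2\le|\bS_n|\,n^{-1}\sum\epsilon_i^2$, the errors are negligible by (F1) and (F2). Applying \eqref{loo} to $W$ and to $U$ gives \eqref{rec}. Finally, chains of different orders are orthogonal, so two applications of the recursion give
\[
\langle U^+,\bA U'^+\rangle=\langle\bS_nU,\bA U'^+\rangle+o(1)=\langle U,\bS_n\bA U'^+\rangle+o(1)=\varphi(\bA)\langle U,\Sig U'\rangle+o(1).\qedhere
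\]
\end{proof}

\begin{lem}\label{ridge}
\begin{enumerate}[(i)]
\item For smooth $\phi$ and $f=\phi(\hC)\bs$,
\[
|f|^2+|\nabla f|_F^2\le\mathrm{const}\,(1+|\bS_n|)^3\,\|\phi\|^2_{C^1[0,|\bS_n|]}.
\]
Consequently $\bu_\eta-\be$ is tame, with words as approximants.
\item Let $\bR=(\bC+k)^{-1}$, $W_0=\bu_*+k\bR\bbe$ and $W_{j+1}=-\bR W_j^+$. Then
\[
\lim_{J\to\infty}\limsup_{n\to\infty}\Big\|\bu_\eta-\sum_{j\le J}W_j\Big\|=0.
\]
If primes refer to a second penalty $\eta'$, then
\begin{equation}\label{orders}
\langle W_j,\Sig W_j'\rangle\to B\Delta_2^j,\qquad \langle W_{j+1},W_{j+1}'\rangle\to B\Delta_1\Delta_2^j .
\end{equation}
\end{enumerate}
\end{lem}

\begin{proof}[Proof of Lemma \ref{ridge}]
(i) The differential of $\bY\mapsto\bS_n$ has operator norm at most $2(|\bS_n|/n)^{1/2}$. In an eigenbasis of $\hC$, the differential of $\phi(\hC)$ multiplies each entry by a divided difference of $\phi$. The differential of $\bS_n\mapsto f$ thus has squared Frobenius norm at most $2p(1+|\bs|^2)\|\phi\|_{C^1}^2$, which gives the bound. For tameness, approximate $1/(x+\eta)$ by polynomials in $C^1[0,\Lambda]$ and use (F2).

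(ii) We have $W_0^\top\Sig W_0'\to B$, $\varphi(\bR\bC\bR')\to\Delta_2$ and $\varphi(\bR\bR')\to\Delta_1$, so \eqref{orders} follows from \eqref{inner}. Put $Z_j=\Sig W_j+W_j^+$ and $U_J=\sum_{j\le J}W_j$. Since $\varphi(\bR)\to1-v$, the recursion \eqref{rec} gives
\begin{equation}\label{SU}
\bS_nU_J\simeq v\sum_{j\le J}Z_j+(1-v)Z_J .
\end{equation}
Now $\bP\Sig W_0=-k\bP W_0$ and $\bP W_j^+=-(\bC+k)W_{j+1}$. Therefore
\[
\sum_{j\le J}\bP Z_j=-k\bP U_J-(\bC+k)W_{J+1}.
\]
As $\eta=kv$, we obtain
\[
(\hC+\eta)(U_J-\bu_\eta)=\bP(\bS_n+\eta\bI)U_J\simeq(1-v)\bP Z_J-v(\bC+k)W_{J+1}.
\]
By \eqref{inner} and \eqref{orders}, the right side has limiting squared norm $O(\Delta_2^J)$, with $\Delta_2<1$ evaluated at $\eta'=\eta$. For $\eta=\infty$, all statements and \eqref{SU} hold with $\bR=\mathbf 0$ and $W_0=\be$.
\end{proof}

For a symmetric scalar function $\phi$, let $\varsigma(\phi)=\{n\,\E_1(\phi-\E_1\phi)^2\}^{1/2}$. For a vector function $f$ with coordinates $[f]_i$, define the seminorms
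\[
N(f)=\sqrt{\frac{\pi n}{4mp}}\;\E|f(\bY')-f(\bY)|_1,\qquad N_*(f)=p^{-1/2}\sum_{i=1}^p\E\,\varsigma([f]_i).
\]
Then $N(\sqrt p\,\bw)^2=T_n^{(1)}(\bw)$. The Cauchy--Schwarz inequality and \eqref{hoef} give $N^2\le\frac\pi2\cE$ and $N_*^2\le\cE$.

\begin{lem}\label{ell1}
\begin{enumerate}[(i)]
\item If $m\to\infty$, $\theta=0$ and $f_n$ is tame, then $N(f_n)-N_*(f_n)\to0$.
\item If $\Sig$ is drawn from its orbit and $g$ is a word, then
$\sum_{i=1}^p\E\big(\varsigma([g]_i)-\sqrt{\cE(g)/p}\,\big)^2\to0$.
\end{enumerate}
\end{lem}

\begin{proof}[Proof of Lemma \ref{ell1}]
(i) It suffices to treat polynomials of degree at most $d$. Let $\phi$ be one coordinate. Let $\gamma(\by_1)$ be the sum of its Hoeffding components whose index set meets $\{1,\dots,m\}$ exactly in $\{1\}$. This function also depends on the common observations $\by_{m+1},\dots,\by_n$. By symmetry, the components with two or more indices in $\{1,\dots,m\}$ carry at most the fraction $\binom d2(m/n)^2$ of $\|\phi\|^2$. Those among them that contain the index $1$ carry at most $d^2m/n^2$. Hence
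\begin{gather*}
\Big\|\phi(\bY')-\phi(\bY)-\sum_{i\le m}\big(\gamma(\by_{n+i})-\gamma(\by_i)\big)\Big\|\le\frac{dm}{n}\|\phi\|,\\
\|\gamma(\by_1)-(\phi-\E_1\phi)\|\le\frac{d\sqrt m}{n}\|\phi\| .
\end{gather*}
Given the common observations, the $m$ summands are i.i.d.\ centered Gaussian polynomials of degree at most $d$. Their standardized third absolute moments are bounded by (F1). The Berry--Esseen theorem in the Wasserstein distance \citep{CGS11} shows that the standardized sum has mean absolute value $\sqrt{2/\pi}+O(m^{-1/2})$. Since $n\|\gamma\|^2\le d\|\phi\|^2$, it follows that
\[
\Big|\sqrt{\frac{\pi n}{4m}}\,\E|\phi(\bY')-\phi(\bY)|-\E\,\varsigma(\phi)\Big|\le\mathrm{const}_d\big(m^{-1/2}+(m/n)^{1/2}\big)\|\phi\| .
\]
Now sum over the coordinates and use $\sum_i\|[f]_i\|\le\sqrt p\,\|f\|$.

(ii) Separate the term $\by_1\by_1^\top/n$ in $\bS_n$ and expand $g$. The part that depends on $\by_1$ is a finite sum $n^{-1}\sum_l\tilde\lambda_l\bA_l\by_1\by_1^\top\bx_l$. Here $\bA_l$ and $\bx_l$ are polynomials in $\bS_n-\by_1\by_1^\top/n$ with bounded matrix and vector coefficients, and $\tilde\lambda_l$ is a product of forms $\by_1^\top\bA\by_1/n$ with matrices of the same kind. Replacing these forms by $\varphi(\bA)$, and $\by_1\by_1^\top$ by $\bxi_1$, costs $O(1/n)$ in $L^2$. Thus
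\[
\sqrt n\,(g-\E_1g)\simeq n^{-1/2}\sum_l\lambda_l\bA_l\bxi_1\bx_l ,
\]
where $\lambda_l,\bA_l,\bx_l$ do not involve $\by_1$.

Let $\Xi$ be the covariance matrix of the right side under $\E_1$. Then $\sum_i\E(\varsigma([g]_i)-\Xi_{ii}^{1/2})^2\to0$ and $\E\tr\Xi=\cE(g)+o(1)$. By \eqref{wick},
\[
\Xi=\frac1n\sum_{l,l'}\lambda_l\lambda_{l'}\bA_l\big\{(\bx_l^\top\Sig\bx_{l'})\Sig+\Sig\bx_{l'}\bx_l^\top\Sig\big\}\bA_{l'}^\top .
\]
Hence $\E\tr\Xi^2=O(1/n)$, and $\operatorname{Var}(\tr\Xi)=O(1/n)$ by (F1). The matrix $\Xi$ acts on $\be^\perp$, and its law is invariant under conjugation by $\mathcal O$. The fourth moments of a uniform unit vector then give $\E(p\,\Xi_{ii}-\tr\Xi)^2\le2\E\tr\Xi^2$. So $p\,\Xi_{ii}-\cE(g)\to0$ in $L^2$, uniformly in $i$, which proves the claim.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th1}]
By Lemma \ref{ridge} and \eqref{hoef}, the limiting kernels of $V_n$ and $T_n$ are
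\[
\sum_{j\ge0}B\Delta_2^j=\Gamma,\qquad\sum_{j\ge1}t_jB\Delta_1\Delta_2^{j-1}=\Theta .
\]
Tameness controls the tails of the sums over $j$ uniformly for large $n$. This proves (i). It also shows that $\cE(\sqrt p\,\bw_a)\to T(a)$ when $\theta=0$.

The upper bound in (ii) follows from Lemma \ref{ell1}(i) and $N_*^2\le\cE$. It holds along every sequence of points of the orbits, hence uniformly. Under the orbit average, Lemma \ref{ell1}(ii) gives $N_*^2-\cE\to0$ for words, and by Lemma \ref{ridge}(i) this extends to mixtures.
\end{proof}

\subsection*{The lower bound}

In this part $\Sig$ is drawn from its orbit. Let $\mathcal W$ be the linear span, with constant coefficients, of the following sequences: the vectors $\bC^l\bbe$, and the chains of positive order whose matrices are powers of $\bC$ (with $\bC^0=\bP$) and whose end vector is $\bu_*$ or some $\bC^l\bbe$. By \eqref{inner}, all inner products in $\mathcal W$ converge. Removing null vectors and completing gives a separable Hilbert space $\cH=\bigoplus_{j\ge0}\cH_j$, graded by order.

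By \eqref{rec} and induction, every word is equivalent under $\simeq$ to an element of $\mathcal W$. Solving \eqref{rec} for $\bP W^+$ gives the converse, and shows that the chains ending in $\bu_*$ correspond to the words $Q_2(\hC,\bC)\bze$. Hence $\bC$ and $\hC$ induce self-adjoint operators on $\cH$, denoted by the same letters. By (F2), $\hC$ has spectrum in $[0,\Lambda)$. We choose $\Lambda$ so that none of its positive rational multiples is an eigenvalue of this operator.

For words $g,g'$, the variable $g^\top\hC^lg'$ has variance $O(1/n)$ by (F1). The method of moments and polarization then give
\begin{equation}\label{conv}
g^\top1_I(\hC)g'\to\langle g,1_I(\hC)g'\rangle_\cH\quad\text{in probability}
\end{equation}
for intervals $I=[x,x')$ whose endpoints are rational multiples of $\Lambda$. Let $\cK\subset\cH$ be the closed span of the vectors $\hC^l\bs$, $l\ge0$. The next three lemmas show that a function of the data can be correlated with $\cH$ only through $\cK$.

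\begin{lem}\label{ac}
The spectral measure of $\hC$ at $\bs$ is at least $c\sigma^2x\,F(dx)$. The spectral measure at any $h\in\cH$ orthogonal to $\cK$ is absolutely continuous with respect to $F$.
\end{lem}

\begin{proof}[Proof of Lemma \ref{ac}]
Given $\Sig$ and $\bP\bY$, the vector $\bze$ is $N(\mathbf 0,\sigma_n^2\hC/n)$. Since $\bs=\hC\bbe+\bze$, this gives the first claim. It also gives $\|\phi(\hC)Q_2\bze\|_\cH^2\le\mathrm{const}_{Q_2}\int\phi^2dF$ for all polynomials $\phi$. Thus $\hC$ is $F$-absolutely continuous on the invariant subspace $\cH_*$ spanned by the chains ending in $\bu_*$.

In \eqref{inner}, the end vectors enter only through the factor $\bx^\top\Sig\bx'$. In \eqref{rec}, the terms of positive order keep the end vector unchanged. Consequently $\cH_+=\bigoplus_{j\ge1}\cH_j$ is a direct sum of copies of $\cH_*$, and the compression of $\hC$ to $\cH_+$ acts on each copy as $\hC$ acts on $\cH_*$.

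Let $\mathcal L$ be the smallest closed $\hC$-invariant subspace containing $\cH_0$. Its orthogonal complement is invariant and lies in $\cH_+$. There $\hC$ agrees with its compression, so it is $F$-absolutely continuous. If $\cN$ is an $F$-null Borel set, it follows that $1_\cN(\hC)\cH=1_\cN(\hC)\mathcal L$. We show that this space lies in $\cK$. Then $\langle h,1_\cN(\hC)h\rangle=0$, as required.

Applied to an eigenvector, (F3) shows that $-1/\{z(1+t\underline m(z))\}$ is the Stieltjes transform of a probability measure $\nu_t$. It also shows that the mixed spectral measure of $\bC^l\bbe$ and $\bC^{l'}\bbe$ is $\int t^{l+l'}\nu_t\,dG(t)$. On the open set $\{x>0:1+t\underline m(x)\ne0\}$, the measure $\nu_t$ has density
\[
\frac{t\operatorname{Im}\underline m(x)}{\pi x\,|1+t\underline m(x)|^2},
\]
so it is $F$-absolutely continuous there. If $c>1$, then $0\notin\cN$. If $c\le1$, then \eqref{k} gives $\eta\ge k^2/(M+k)$, so that $\nu_t\{0\}=\lim_{\eta\downarrow0}k/(k+t)=0$.

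Thus, for $\nu_t(dx)G(dt)$-almost all $(x,t)$ with $x\in\cN$, we have $x>0$ and $t=-1/\underline m(x)$. Let $\omega(x)=-1/\underline m(x)$ when this number lies in $[1/M,M]$, and $\omega(x)=0$ otherwise. Then
\[
\|1_\cN(\hC)(\bC^l\bbe-\omega(\hC)^l\bbe)\|^2_\cH=\iint_{x\in\cN}(t^l-\omega(x)^l)^2\,\nu_t(dx)G(dt)=0 .
\]
Finally, $1_\cN(\hC)\bze=0$ gives $1_\cN(\hC)\bs=\hC1_\cN(\hC)\bbe$. As there is no mass at zero,
\[
1_\cN(\hC)\bbe=\lim_{\epsilon\downarrow0}(\hC+\epsilon)^{-1}1_\cN(\hC)\bs\in\cK.
\]
Hence $1_\cN(\hC)\bC^l\bbe\in\cK$ for every $l$, and so $1_\cN(\hC)\mathcal L\subset\cK$.
\end{proof}

The next lemma holds for each fixed data set with $|\bS_n|<\Lambda$. Let $\Pi$ be the posterior law of $\Sig$. Its density on the orbit is proportional to $\exp(-\frac n2\tr\Sig^{-1}\bS_n)$. For a symmetric $\bO\in\mathcal O$, let $\Pi_\bO$ be the law of $\bO\Sig\bO$ under $\Pi$. Given an integer $L$, split $[0,\Lambda)$ into the $L^2$ intervals $I_i=[(i-1)\delta,i\delta)$, where $\delta=\Lambda/L^2$. Let $E_i\subset\be^\perp$ be the range of $\bP_i=1_{I_i}(\hC)$.

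\begin{lem}\label{KL}
Let $\bO$ be a product of reflections, along at most one vector of $E_i\cap\bs^\perp$ for each $i$. Then $\mathrm{KL}(\Pi\|\Pi_\bO)\le\mathrm{const}\cdot n/L$, with a constant depending only on $M$ and $\Lambda$.
\end{lem}

\begin{proof}[Proof of Lemma \ref{KL}]
Put $\Om=\E_\Pi\Sig^{-1}$, so that $0\preceq\Om\preceq M\bI$. The prior is invariant, so $\Pi$ and $\Pi_\bO$ have the same normalizing constant. For every symmetric $\bO\in\mathcal O$ this gives
\begin{equation}\label{KLid}
0\le\frac2n\mathrm{KL}(\Pi\|\Pi_\bO)=\tr\Om(\bO\hC\bO-\hC)+2\be^\top\Om(\bO\bs-\bs).
\end{equation}
For $E_i\ne\{0\}$, let $\omega_i^-$ and $\omega_i^+$ be the minimum and maximum of $\bx^\top\Om\bx$ over unit vectors of $E_i$. We first use the sign in \eqref{KLid} to show that these are close for most $i$.

For $i<i'$, take unit vectors $\bx\in E_i$ and $\bx'\in E_{i'}$ attaining $\omega_i^-$ and $\omega_{i'}^+$. Apply \eqref{KLid} to the reflection that exchanges them. If $\hC$ is replaced by $\sum_ll\delta\bP_l$, the trace equals $(i'-i)\delta(\omega_i^--\omega_{i'}^+)$. The replacement costs at most $4M\delta$, because for a reflection and a symmetric $\bA$, the matrix $\bO\bA\bO-\bA$ has rank at most two and nuclear norm at most $4|\bA|$. The last term in \eqref{KLid} is at most $2(\gamma_i+\gamma_{i'})$, where $\gamma_i=|\bP_i\Om\be|^2+|\bP_i\bs|^2$. Hence
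\[
\omega_{i'}^+-\omega_i^-\le\frac{4M\delta+2\gamma_i+2\gamma_{i'}}{(i'-i)\delta}.
\]
Pair each nonzero block with the $L$-th nonzero block after it, when that exists, and sum. At most $L$ of the numbers $\omega_i^+$ are left over, and $\sum\gamma_i\le M^2+\Lambda^2$. Therefore
\[
\sum_i(\omega_i^+-\omega_i^-)\le LM+\frac{4M\Lambda+4(M^2+\Lambda^2)}{L\delta}=O(L).
\]

For $\bO$ as in the statement, $\bO\bs=\bs$ and $\bO\hC\bO-\hC$ is block diagonal. Each block has trace zero and nuclear norm at most $4\delta$. The right side of \eqref{KLid} is thus at most $4\delta\sum_i(\omega_i^+-\omega_i^-)=O(1/L)$.
\end{proof}

\begin{lem}\label{learn}
Let $f_n$ be functions of $\bY$ alone with $\sup\|f_n\|<\infty$. Suppose that $f\in\cH$ and $\langle f_n,g\rangle\to\langle f,g\rangle_\cH$ for all words $g$. Then $f\in\cK$.
\end{lem}

\begin{proof}[Proof of Lemma \ref{learn}]
By Lemma \ref{ac} and spectral truncation, it suffices to prove $\langle f,h\rangle_\cH=0$ for those $h\perp\cK$ whose spectral measure is at most $DF$ for a constant $D$. Fix $\epsilon>0$, a word $g$ with $\|g-h\|_\cH\le\epsilon$, and then a large $L$. Put $d_i=\dim(E_i\cap\bs^\perp)$ and
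\[
\mathcal B=\Big\{\sum_i\bx_i:\ \bx_i\in E_i\cap\bs^\perp,\ |\bx_i|^2\le Dd_i/p\Big\}.
\]
This convex set depends only on the data. Let $\bar g$ be the point of $\mathcal B$ nearest to $g$, and set $\bar g=0$ if $|\bS_n|\ge\Lambda$.

\emph{Step 1: $\limsup\|g-\bar g\|^2\le2\epsilon^2$.} Let $\epsilon_i=\|1_{I_i}(\hC)(g-h)\|_\cH$, so that $\sum\epsilon_i^2\le\epsilon^2$. We apply \eqref{conv} to each block. If $F(I_i)=0$, then $|\bP_ig|\to\epsilon_i$. If $F(I_i)>0$, then $d_i/p\to F(I_i)$, and $|\bP_ig|$ exceeds $(Dd_i/p)^{1/2}$ by at most $\epsilon_i+o_P(1)$.

In the latter case the component of $g$ along $\bP_i\bs$ also has length at most $\epsilon_i+o_P(1)$. Indeed, $h\perp\cK$, and $|\bP_i\bs|$ has a positive limit by Lemma \ref{ac}. The only exception is $i=1$ with $c>1$, where for large $L$ we have $E_1=\ker\hC$ and $\bP_1\bs=0$ with probability tending to one. Altogether $|g-\bar g|^2\le2\epsilon^2+o_P(1)$. Since $|g-\bar g|\le|g|$, the step follows by uniform integrability.

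\emph{Step 2: $|\E_\Pi\bar g|=O(L^{-1/2})$, uniformly in $n$ and in the data.} Fix data with $|\bS_n|<\Lambda$ and a unit vector $\bx=\sum\bx_i$ with $\bx_i\in E_i\cap\bs^\perp$. Draw $\bx_i'$ independently and uniformly from the spheres of radius $|\bx_i|$ in these spaces. Let $\bO$ be the product of the reflections along the nonzero differences $\bx_i-\bx_i'$. Then $\bO\bx=\bx'=\sum\bx'_i$, $\bO\mathcal B=\mathcal B$ and $|\bO\bS_n\bO-\bS_n|\le2\delta$.

Words are polynomials in $\bS_n$ and satisfy $g(\bO\Sig\bO,\bS_n)=\bO g(\Sig,\bO\bS_n\bO)$. Projection onto $\mathcal B$ is a contraction that commutes with $\bO$. Hence $|\bar g(\bO\Sig\bO)-\bO\bar g(\Sig)|\le\mathrm{const}_g\,\delta$. For $\lambda>0$, the variational inequality for relative entropy \citep{BLM13} and Lemma \ref{KL} give
\begin{align*}
\lambda\,\bx^\top\E_\Pi\bar g&\le\mathrm{KL}(\Pi\|\Pi_\bO)+\log\E_{\Pi_\bO}e^{\lambda\bx^\top\bar g}\\
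&\le\mathrm{const}\cdot n/L+\mathrm{const}_g\,\lambda\delta+\log\E_\Pi e^{\lambda\bx'^\top\bar g}.
\end{align*}
Now average over $\bx'$ and use Jensen's inequality. A uniform unit vector in $\mathbb R^d$ is sub-Gaussian with variance proxy $1/d$, so
\[
\E_{\bx'}e^{\lambda\bx'^\top\bar g}\le\exp\Big(\frac{\lambda^2}2\sum_{i:\,d_i>0}\frac{|\bx_i|^2|\bP_i\bar g|^2}{d_i}\Big)\le\exp\Big(\frac{\lambda^2D}{2p}\Big).
\]
The choice $\lambda=n/\sqrt L$ proves the step.

Letting $L\to\infty$ after $n\to\infty$, we get $\limsup\|\E(g\mid\bY)\|\le\sqrt2\,\epsilon$. Since $\langle f_n,g\rangle=\langle f_n,\E(g\mid\bY)\rangle$, it follows that $\langle f,h\rangle_\cH=O(\epsilon)$. As $\epsilon$ is arbitrary, the lemma is proved.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th2}]
Pass to a subsequence along which $\bar V_n(\bw_n)$ tends to its lower limit, which we may assume finite. Then $f_n=\sqrt p\,\bw_n-\be$ is bounded in $L^2$. Along a further subsequence, $\langle f_n,g\rangle$ converges for every word $g$, and the limit is represented by some $f=\sum_jf^{(j)}\in\cH$. By Lemma \ref{learn}, $f\in\cK$. Define
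\[
V(f)=\sigma^2+\langle f+\bbe,\bC(f+\bbe)\rangle_\cH,\qquad T(f)=\sum_jt_j\|f^{(j)}\|_\cH^2 .
\]

\emph{Variance and quadratic turnover.} For every word $g$,
\[
\bar V_n(\bw_n)-\sigma_n^2=\langle f_n+\bbe,\bC(f_n+\bbe)\rangle\ge2\langle f_n+\bbe,\bC g\rangle-\langle g,\bC g\rangle .
\]
Taking limits and letting $g\to f+\bbe$ gives $\lim\bar V_n\ge V(f)$. In the same way, testing against elements of $\mathcal W$ of order $j$ gives $\liminf\|f_n^{(j)}\|\ge\|f^{(j)}\|_\cH$. In case (a), \eqref{hoef} and Fatou's lemma yield $T(f)\le\tau$.

\emph{The $\ell_1$ turnover.} In case (b), fix $\rho\in(0,1)$. Let $\tilde f_n(\bY)$ be the average of $f_n(\rho\bY+\sqrt{1-\rho^2}\,\bY^*)$ over an independent sample $\bY^*$ from the same normal law. Perturbing all $n+m$ observations at once and using Jensen's inequality gives $N(\tilde f_n)\le N(f_n)$.

This smoothing is self-adjoint and multiplies the Hermite component of degree $l$ by $\rho^l$. By the Poincar\'e inequality in standardized coordinates, $\cE$ is at most the sum of the squared norms of the Hermite components weighted by their degrees. Hence $\tilde f_n$ is tame and $\cE(\tilde f_n)$ is bounded. Write $\cE(\cdot,\cdot)$ for the bilinear form of $\cE$. For a word $g$, Lemma \ref{ell1} gives
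\[
\cE(\tilde f_n,g)\le\sum_i\E\,\varsigma([\tilde f_n]_i)\varsigma([g]_i)
=\sqrt{\cE(g)}\,N_*(\tilde f_n)+o(1)\le\sqrt{\cE(g)}\,N(f_n)+o(1).
\]
A chain of order $j$ has Hermite degree $2j$, so the left side tends to $\sum_jj\rho^{2j}\langle f^{(j)},g^{(j)}\rangle_\cH$. Letting $\rho\to1$ yields
\[
\sum_jj\langle f^{(j)},g^{(j)}\rangle_\cH\le\sqrt{\tau\,T(g)} .
\]
Let $g$ tend to $\sum_{j\le J}f^{(j)}$ within the orders up to $J$, and then let $J\to\infty$. Again $T(f)\le\tau$.

\emph{Approximation by mixtures.} By Lemma \ref{ridge}(i), the mixture $\bw_a$ corresponds to the element $g=-\sum_{i\ge1}a_i(\hC+\eta_i)^{-1}\bs$ of $\cK$, with $V(g)=V(a)$ and $T(g)=T(a)$. The coefficients $a_i$, $i\ge1$, are unrestricted, so these elements are dense in $\cK$. The functional $V$ is continuous on $\cH$. If $\theta>0$, so is $T$, because $t_j\le1/\theta$. Then $V(f)\ge\cV_c(\tau+\epsilon)$ for all $\epsilon>0$. The convex function $\cV_c$ is continuous on $(0,\infty)$, which gives the claim.

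Let $\theta=0$ and $\rho\in(0,1)$. Given a mixture $g$ at ratio $c$, consider the mixture at ratio $\rho c$ with the same $a_i$ and $k_i$. Its penalties are positive by \eqref{k}. Both $\Delta_1$ and $\Delta_2$ are multiplied by $\rho$, while $B$ is unchanged. By \eqref{orders}, the contribution of order $j$ is therefore multiplied by $\rho^j$. The new mixture has variance at most $V(g)$ and turnover $\sum_jj\rho^j\|g^{(j)}\|_\cH^2$. The latter is continuous in $g$ and is at most $\rho\tau<\tau$ at $g=f$. Hence $V(f)\ge\cV_{\rho c}(\tau)$.

The same substitution shows that $\cV_c(\tau)$ is nondecreasing in $c$. Outside a countable set of values of $c$, it is thus left-continuous in $c$ for all rational $\tau>0$. Both $\cV_c$ and $\sup_{c'<c}\cV_{c'}$ are convex in $\tau$, so their equality extends to all $\tau>0$.
\end{proof}

\subsection*{Attainment and the isotropic model}

\begin{proof}[Proof of Theorem \ref{th3}]
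By (F2), $\hat v_i\to v_i=\eta_i/k_i$. For distinct finite penalties, \eqref{k} gives
\[
v_i-v_l=(k_i-k_l)\Delta_1,\qquad\eta_i-\eta_l=(k_i-k_l)(1-\Delta_2).
\]
Therefore
\[
\hat d_{il}=\frac{\hat v_i-\hat v_l}{\eta_i-\eta_l}\to\frac{\Delta_1}{1-\Delta_2},\qquad
\hat v_{il}=\frac{\eta_i\hat v_l-\eta_l\hat v_i}{\eta_i-\eta_l}\to\frac{v_iv_l}{1-\Delta_2}.
\]
The limits of these traces are continuous in the penalties, which covers equal and infinite penalties. It remains to treat $\widehat\Gamma$.

By \eqref{inner} and \eqref{orders}, $\langle W_j',Z_j\rangle\to B\Delta_2^j$ and $\langle W'_{j+1},Z_j\rangle\to-(1-v')B\Delta_2^j$. All other products $\langle W'_{j'},Z_j\rangle$ vanish. Hence \eqref{SU}, Lemma \ref{ridge}(ii) and (F2) give $\E\,\bu_{\eta'}^\top\bS_n\bu_\eta\to vv'\Gamma(\eta,\eta')$. The variance of this quadratic form is $O(1/n)$ by (F1).
\end{proof}

\begin{proof}[Proof of Theorem \ref{th4}]
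(i) By Theorem \ref{th3}, $\hat a$ converges in probability to the minimizer $a^K$ of $V(a)+\kappa T(a)+|a|^2/K$ over mixtures with penalties $\eta_0,\dots,\eta_K$. The denominators in $\widehat\Gamma$ and $\widehat\Theta$ are bounded below by the reciprocal of a polynomial in $|\bS_n|$. The map $(\cdot)_+$ is Lipschitz, and $\widehat\Psi\succeq\bI/K$. Hence $|\hat a|$ and $\sqrt n\,|\nabla\hat a|_F$ are bounded by a polynomial in $|\bS_n|$.

For $f=\sum_i(\hat a_i-a_i^K)\bu_{\eta_i}$, the product rule, Lemma \ref{ridge}(i) and (F2) now give $\|f\|^2+\cE(f)\to0$. So the conclusions of Theorem \ref{th1} hold for $\widehat\bw_K$, with $V_K=V(a^K)$ and $T_K=T(a^K)$.

The functions $1/(x+\eta_i)$ span a dense subspace of $C^1[0,\Lambda]$. Indeed, if a continuous linear functional $\ell$ annihilates them, then $z\mapsto\ell(1/(1+zx))$ is analytic near $[0,\infty)$ and its zeros $1/\eta_i$ accumulate there. It vanishes identically, so $\ell$ annihilates all polynomials and $\ell=0$. By Lemma \ref{ridge}(i), the values $V$ and $T$ of any mixture can thus be approximated on our grid. Hence $V_K+\kappa T_K\to\Phi_c(\kappa)$. The second limit follows from $\Phi_c(\kappa)-\kappa T_K\le\cV_c(T_K)\le V_K$.

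(ii) The upper bound follows from (i). The supremum over the orbit is at least $\bar V_n+\kappa\bar T_n$, respectively $\bar V_n+\kappa\bar T_n^{(1)}$. If $\kappa>0$, we may pass to a subsequence on which the averaged turnover has a finite limit $\tau$. For every $\epsilon>0$, Theorem \ref{th2} gives $\liminf\bar V_n\ge\cV_c(\tau+\epsilon)\ge\Phi_c(\kappa)-\kappa(\tau+\epsilon)$. If $\kappa=0$, the criterion does not depend on $m$. We may then take $m=n$, for which $\bar T_n\le M\bar V_n$, and argue in the same way.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th5}]
Here $\Delta_1=\Delta_2=cqq'$ and $B=\sigma^2\{1+r(1-q)(1-q')\}$. Identify a mixture with the signed measure $a=\sum a_i\delta_{q_i}$, where $q_0=0$. Let $\mu_j$ be its moments, so that $\mu_0=1$. Expanding \eqref{kernels} gives $V+\kappa T=\sigma^2J(\mu)$, where
\[
J(\mu)=\sum_{j\ge0}(1+\kappa j)c^j\{\mu_j^2+r(\mu_j-\mu_{j+1})^2\}.
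\]
All series below converge geometrically. For $j\ge1$,
\begin{equation}\label{EL}
\partial_jJ(\mu)=2\kappa\int(cq)^{j-1}\ell_j(q)\,a(dq),\qquad \ell_j(q)=r(1-q)-(j+1/\kappa)Q(q).
\end{equation}

(i) Let $\chi(q)=(q_--q)^{-\alpha}(q_+-q)^{\alpha-1}$. We have $Q(q)=cr(q_--q)(q_+-q)$ and $(1-\alpha)q_++\alpha q_-=1+1/r$, so $(Q\chi)'=-c(1+r-rq)\chi$. It follows that
\[
q^{j+1/\kappa-2}\chi(q)\ell_j(q)=-\frac{d}{dq}\big\{q^{j+1/\kappa-1}Q(q)\chi(q)\big\}.
\]
The expression in braces vanishes at $0$ and at $q_-$. Hence the moment sequence $\mu^*$ of $\varrho$ satisfies $\partial_jJ(\mu^*)=0$ for all $j\ge1$. Since $J$ is a quadratic form, every mixture satisfies
\begin{equation}\label{pyth}
J(\mu)=J(\mu^*)+J(\mu-\mu^*),\qquad\text{where}\quad J(\mu^*)=\tfrac12\partial_0J(\mu^*)=1+r(1-\mu_1^*).
\end{equation}
Discretizations of $\varrho$ approach this value by dominated convergence. The value is continuous in $c$. By convex duality, $\cV_c(\tau)=\sup_{\kappa>0}\{\Phi_c(\kappa)-\kappa\tau\}$ for $\tau>0$. This is lower semicontinuous and nondecreasing in $c$, so every $c$ is regular.

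(ii) For $a=\delta_q$, \eqref{EL} gives $dJ/dq=2\kappa\sum_{j\ge1}jx^{j-1}\ell_j(q)$ with $x=cq^2$. This derivative is negative at $q=0$ and positive for admissible $q\ge q_-$. The best ridge portfolio therefore has $q\in(0,q_-)$ and $\sum_jjx^{j-1}\ell_j=0$. At this $q$ we can write $\ell_j=Q(q)(j_0-j)$ with $Q(q)>0$, and the vanishing of the sum forces $j_0>1$. Consequently
\[
j_0\sum_jx^{j-1}\ell_j=\sum_j(j_0-j)x^{j-1}\ell_j>0.
\]
For $a=\psi\delta_q+(1-\psi)\delta_0$, the derivative of $J$ in $\psi$ at $\psi=1$ is $2\kappa q\sum_jx^{j-1}\ell_j>0$. A value of $\psi$ slightly below one is thus strictly better.

(iii) The Hankel determinant $\det(\mu_{i+j})_{0\le i,j\le K+1}$ vanishes for every signed measure with at most $K+1$ atoms. It is positive for $\varrho$, which has a density. So the first $2K+3$ moments of such mixtures stay at a positive distance from those of $\varrho$. Since $J(\mu-\mu^*)\ge\sum_jc^j(\mu_j-\mu_j^*)^2$, the claim follows from \eqref{pyth}.
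\end{proof}

\begin{thebibliography}{99}\small

\bibitem[Bai and Silverstein(2010)]{BS10} Bai, Z. and Silverstein, J. W. (2010). \emph{Spectral Analysis of Large Dimensional Random Matrices}, 2nd ed. Springer.

\bibitem[Bodnar et~al.(2018)]{BPS18} Bodnar, T., Parolya, N. and Schmid, W. (2018). Estimation of the global minimum variance portfolio in high dimensions. \emph{European J. Oper. Res.} 266, 371--390.

\bibitem[Bodnar et~al.(2023)]{BPT23} Bodnar, T., Parolya, N. and Thors\'en, E. (2023). Dynamic shrinkage estimation of the high-dimensional minimum-variance portfolio. \emph{IEEE Trans. Signal Process.} 71. arXiv:2106.02131.

\bibitem[Bodnar et~al.(2024)]{BPT24} Bodnar, T., Parolya, N. and Thors\'en, E. (2024). Two is better than one: Regularized shrinkage of large minimum variance portfolios. \emph{J. Mach. Learn. Res.} 25. arXiv:2202.06666.

\bibitem[Boucheron et~al.(2013)]{BLM13} Boucheron, S., Lugosi, G. and Massart, P. (2013). \emph{Concentration Inequalities}. Oxford University Press.

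\bibitem[Chakraborty et~al.(2026)]{CLB26} Chakraborty, A., Luo, Y. and Barber, R. F. (2026). Stability and accuracy trade-offs in statistical estimation. arXiv:2601.11701.

\bibitem[Chen et~al.(2011)]{CGS11} Chen, L. H. Y., Goldstein, L. and Shao, Q.-M. (2011). \emph{Normal Approximation by Stein's Method}. Springer.

\bibitem[Dicker(2016)]{D16} Dicker, L. H. (2016). Ridge regression and asymptotic minimax estimation over spheres of growing dimension. \emph{Bernoulli} 22, 1--37.

\bibitem[Efron and Stein(1981)]{ES81} Efron, B. and Stein, C. (1981). The jackknife estimate of variance. \emph{Ann. Statist.} 9, 586--596.

\bibitem[Frahm and Memmel(2010)]{FM10} Frahm, G. and Memmel, C. (2010). Dominating estimators for minimum-variance portfolios. \emph{J. Econometrics} 159, 289--302.

\bibitem[G\^arleanu and Pedersen(2013)]{GP13} G\^arleanu, N. and Pedersen, L. H. (2013). Dynamic trading with predictable returns and transaction costs. \emph{J. Finance} 68, 2309--2340.

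\bibitem[Glockner et~al.(1992)]{GSS92} Glockner, P., Sch\"urmann, M. and Speicher, R. (1992). Realization of free white noises. \emph{Arch. Math.} 58, 407--416.

\bibitem[Hautsch and Voigt(2019)]{HV19} Hautsch, N. and Voigt, S. (2019). Large-scale portfolio allocation under transaction costs and model uncertainty. \emph{J. Econometrics} 212, 221--240.

\bibitem[Janson(1997)]{J97} Janson, S. (1997). \emph{Gaussian Hilbert Spaces}. Cambridge University Press.

\bibitem[Kelly et~al.(2023)]{KMPT23} Kelly, B., Malamud, S., Pourmohammadi, M. and Trojani, F. (2023). Universal portfolio shrinkage. NBER working paper.

\bibitem[Lecoiu et~al.(2026)]{LMS26} Lecoiu, R., Mukherjee, D. and Sur, P. (2026). Self-distillation is optimal among spectral shrinkage estimators. arXiv:2605.17778.

\bibitem[Ledoit and Wolf(2004)]{LW04} Ledoit, O. and Wolf, M. (2004). A well-conditioned estimator for large-dimensional covariance matrices. \emph{J. Multivariate Anal.} 88, 365--411.

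\bibitem[Ledoit and Wolf(2020)]{LW20} Ledoit, O. and Wolf, M. (2020). Analytical nonlinear shrinkage of large-dimensional covariance matrices. \emph{Ann. Statist.} 48, 3043--3065.

\bibitem[Ledoit and Wolf(2025)]{LW25} Ledoit, O. and Wolf, M. (2025). Markowitz portfolios under transaction costs. \emph{Q. Rev. Econ. Finance} 100, 101962.

\bibitem[Markowitz(1952)]{M52} Markowitz, H. (1952). Portfolio selection. \emph{J. Finance} 7, 77--91.

\bibitem[Patil et~al.(2023)]{PDK23} Patil, P., Du, J.-H. and Kuchibhotla, A. K. (2023). Bagging in overparameterized learning: Risk characterization and risk monotonization. \emph{J. Mach. Learn. Res.} 24.

\bibitem[Patil et~al.(2021)]{PWRT21} Patil, P., Wei, Y., Rinaldo, A. and Tibshirani, R. J. (2021). Uniform consistency of cross-validation estimators for high-dimensional ridge regression. \emph{Proc. AISTATS}.

\bibitem[Rubio and Mestre(2011)]{RM11} Rubio, F. and Mestre, X. (2011). Spectral convergence for a general class of random matrices. \emph{Statist. Probab. Lett.} 81, 592--602.

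\bibitem[Silverstein and Choi(1995)]{SC95} Silverstein, J. W. and Choi, S.-I. (1995). Analysis of the limiting spectral distribution of large dimensional random matrices. \emph{J. Multivariate Anal.} 54, 295--309.

\bibitem[Stark et~al.(2026)]{SKD26} Stark, T., K\"ostenberger, G. and D\"ornemann, N. (2026). Beyond weak convergence of signed spectral measures: Eigenvector overlaps and high-dimensional prediction risk. arXiv:2611.14836.

\end{thebibliography}
\end{document}
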